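\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\mtx}[1]{\begin{bmatrix}#1\end{bmatrix}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{\bf A Short Proof of Practical Tracking, up to Heading Reversal, for a Group of Adaptively Controlled Nonholonomic UGVs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An elementary proof is given for the tracking theorem of Dong, Stegagno, Yuan and Zeng on observer-based cooperative adaptive control of unicycle-type unmanned ground vehicles (UGVs). The communication graph is undirected, and the references are recurrent and nonconstant, with bounded positions, velocities and accelerations. For arbitrary positive gains, zero initial weights and any bounded set of initial states, enough neurons and a fast enough observer make the ultimate position errors, and the heading errors modulo $\pi$, as small as desired. An example shows that ``modulo $\pi$'', which is missing from the original statement, cannot be removed. Reversed headings are excluded if the initial energy is below an explicit threshold and the observers start from the measured pose. The proof rests on one observation: the Lyapunov function can stall only near a discrete set of values, so it cannot climb.
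\end{abstract}

\section{Introduction}

A unicycle-type vehicle usually knows its pose much better than its velocity or the friction acting on it. High-gain observers address the first difficulty, and adaptive neural networks the second. Dong, Stegagno, Yuan and Zeng \cite{DSYZ} combined the two for a group of identical vehicles that exchange network weights over a graph, extending the state-feedback design \cite{D18}. Their controller builds on the kinematic law of \cite{Kan}, neural backstepping \cite{FL} and a leakage term \cite{IK}. Their main tracking result \cite[Theorem~1]{DSYZ} asserts that, from any bounded initial condition, all tracking errors end up in a small neighborhood of zero.

The argument in \cite{DSYZ} differentiates a Lyapunov function $V$ and then relies on three further ingredients. High-gain observer theory is invoked, with the proof omitted, to set the observer error to zero. An invariance argument for the ideal kinematic loop handles the lateral error, which does not appear in $\dot V$. Finally, Barbalat's lemma is applied, although $V$ is not shown to converge. The last point matters because perturbed adaptive loops can burst \cite{HC,Tsa}. For related controllers, rigorous treatments use saturation, parameter projection and a two-time-scale analysis \cite{SK}, or construct strict Lyapunov functions \cite{MLP}. We know of no earlier complete proof for the loop of \cite{DSYZ}.

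We keep the controller and the function $V$ of \cite{DSYZ}, and replace the three ingredients by direct arguments. The contributions are the following.
\begin{enumerate}[label=\roman*)]
\item The tracking theorem is proved, with headings taken modulo $\pi$, for nonconstant recurrent references with bounded positions, velocities and accelerations. The word ``small'' is not quantified in \cite{DSYZ}. Here it means that, for arbitrary positive gains and any bounded set of initial states, every tolerance is met with enough neurons and a fast enough observer.
\item Beyond calculus, the proof uses only the theorems of Weierstrass and Arzel\`a--Ascoli and a $2\times2$ Lyapunov equation. It covers observer peaking, and needs no separation theorem, strict Lyapunov function or connectivity of the graph.
\item The heading claim of \cite{DSYZ} is shown to be false as printed. It is recovered for initial energies below a threshold, when the observers start from the measured pose.
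\end{enumerate}
Two ideas are borrowed. The compactness step is the method of limiting equations \cite{Art}, and the use of gaps between critical values is familiar from the theory of chain recurrence, as in \cite[Section~6]{Ben}. No theorem from these works is needed. The subsequent results of \cite{DSYZ} on identification and on reuse of the weights (its Theorems 2 and 3) are not treated here.

Section 2 fixes the setting, Section 3 contains the proof, Section 4 gives two counterexamples, and Section 5 concludes.

\medskip\noindent
\textbf{Notations.} We write $\langle X,Y\rangle=\operatorname{trace}(X^TY)$ and $|X|^2=\langle X,X\rangle$ for vectors and matrices. The vehicle index $i\in\{1,\dots,n\}$ is dropped in formulas that concern one vehicle.

\section{Preliminaries and problem statement}

\subsection{Graph theory}

The communication graph has constant weights $a_{ij}\ge0$. It is undirected if $a_{ij}=a_{ji}$, and then any matrices $X_1,\dots,X_n$ of equal size satisfy
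\begin{equation}\label{graph}
\sum_{i,j}a_{ij}\langle X_i,X_i-X_j\rangle=\frac12\sum_{i,j}a_{ij}|X_i-X_j|^2\ge0 .
\end{equation}

\subsection{RBF neural networks}

Let $\varphi(u)=\exp(-|u|^2/\sigma^2)$ on $\R^2$, with any width $\sigma>0$. A radial basis function (RBF) network is a map $W^TS(u)$, where $W\in\R^{N\times2}$ and $S(u)$ lists the values $\varphi(u-\nu)$ at $N$ centers $\nu$. Fix an open square $B\subset\R^2$. The \emph{lattice network} of mesh $h$ has the centers $B\cap h\Z^2$. Adding neurons makes both the approximation error and the required weights small.

\begin{lemma}\label{net}
Let $H:\R^2\to\R^2$ be continuous and let $b,\eta,\Gamma>0$. For every sufficiently small $h$, the lattice network has a weight matrix $W^*$ with
\begin{equation}\label{N}
\sup_{|u|\le b}|H(u)-W^{*T}S(u)|\le\eta,\qquad |W^*|^2\le\Gamma\eta .
\end{equation}
\end{lemma}

\begin{proof}
We begin with a classical density argument (compare \cite{CB}). On the disc $|u|\le b$, the uniformly closed span of the functions $\varphi(\cdot-\nu)$, $\nu\in B$, contains their derivatives of all orders in $\nu$. Hence it contains every polynomial multiple of one such positive function, and by Weierstrass' theorem every continuous function. So some finite sum $\sum_jw_j\varphi(\cdot-\nu_j)$, with $w_j\in\R^2$ and distinct $\nu_j\in B$, is within $\eta/2$ of $H$.

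Fix a positive integer $m\ge\sum_j|w_j|^2/(\Gamma\eta)$. Replace each $\nu_j$ by its $m$ nearest lattice points, each with weight $w_j/m$, and give all other centers weight zero. For small $h$ these groups are disjoint and lie in $B$, and the sum changes by at most $\eta/2$. Moreover $|W^*|^2=\sum_j|w_j|^2/m\le\Gamma\eta$.
\end{proof}

\subsection{Vehicle model and problem statement}

Each vehicle has pose $q=(x,y,\theta)$, velocity $u=(v,\omega)$ and input $\bar\tau$, with
\begin{equation}\label{model}
\dot q=(v\cos\theta,\ v\sin\theta,\ \omega),\qquad \bar M\dot u+H(u)=\bar\tau .
\end{equation}
The inertia $\bar M$ is a known constant positive diagonal matrix. The unknown continuous function $H$ collects the Coriolis and friction terms. Each vehicle has its own reference $q_r=(x_r,y_r,\theta_r)$, which solves the first equation in \eqref{model} with a $C^1$ velocity $u_r=(v_r,\omega_r)$.

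\begin{assumption}\label{A1}
The graph is undirected.
\end{assumption}

\begin{assumption}\label{A2}
Each reference is recurrent and nonconstant, and $x_r,y_r,u_r,\dot u_r$ are bounded.
\end{assumption}

Constant references are also excluded in \cite[Remark~1]{DSYZ}, and Example~\ref{ex2} shows that they must be. The bounds are implicit in \cite{DSYZ} and automatic for periodic references.

Recurrence \cite{WH} means that each neighborhood of a point of the trajectory is visited in every sufficiently long time interval, headings being read modulo $2\pi$. Apply this to small neighborhoods of two distinct points. Since $|\dot q_r|=|u_r|$, we obtain $T,\mu>0$ with
\begin{equation}\label{move}
\int_t^{t+T}|u_{ri}|\ge\mu\qquad\text{for all }t\ge0\text{ and all }i .
\end{equation}
This is the only use of recurrence. The objective is to make the following errors small:
\[
\mtx{\tilde x\\ \tilde y}=\mtx{\cos\theta&\sin\theta\\-\sin\theta&\cos\theta}\mtx{x_r-x\\y_r-y},
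\qquad \tilde\theta=\theta_r-\theta .
\]

\section{Main results}

\subsection{High-gain observer}

Put $p_x=x\cos\theta+y\sin\theta$ and $p_y=y\cos\theta-x\sin\theta$, so that $\dot p_x=v+p_y\omega$ and $\dot p_y=-p_x\omega$. The observer of \cite{DSYZ}, with $l_1,l_2,\delta>0$, is
\begin{equation}\label{obs}
\begin{aligned}
\dot{\hat\theta}&=\hat\omega+\frac{l_1}{\delta}(\theta-\hat\theta),&
\dot{\hat\omega}&=\frac{l_2}{\delta^2}(\theta-\hat\theta),\\
\dot{\hat p}_x&=\hat v+p_y\hat\omega+\frac{l_1}{\delta}(p_x-\hat p_x),\qquad&
\dot{\hat v}&=\frac{l_2}{\delta^2}(p_x-\hat p_x).
\end{aligned}
\end{equation}
Let $\hat u=(\hat v,\hat\omega)$ and $z=u-\hat u$. Call the observer \emph{matched} if it starts from the measured values, that is, $\hat\theta(0)=\theta(0)$ and $\hat p_x(0)=p_x(0)$.

\begin{lemma}\label{hgo}
Let the initial states of a vehicle and its observer have norm at most $R$. Suppose that $|(x,y)|\le C$, $|u|\le C$ and $|\dot u|\le C(1+|z|)$ on $[0,t^*)$. For every $\eta>0$, if $\delta$ is small enough in terms of $C,\eta,l_1,l_2$, then
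\begin{equation}\label{z}
|z(t)|\le\frac{a_0}{\delta}e^{-\lambda t/\delta}+\eta\qquad(0\le t<t^*).
\end{equation}
The constants $a_0,\lambda>0$ depend only on $R,l_1,l_2$, and not on $C$. For a matched observer, $a_0$ can be replaced by $a_0\delta$.
\end{lemma}

\begin{proof}
The vectors $\xi=((\theta-\hat\theta)/\delta,\ \omega-\hat\omega)$ and $\zeta=((p_x-\hat p_x)/\delta,\ v-\hat v)$ satisfy
\[
\dot\xi=\frac1\delta A\xi+\mtx{0\\ \dot\omega},\qquad
\dot\zeta=\frac1\delta A\zeta+\mtx{p_y\xi_2/\delta\\ \dot v},\qquad
A=\mtx{-l_1&1\\-l_2&0}.
\]
As $A$ is Hurwitz, $A^TP+PA=-I_2$ has a positive definite solution $P$. Let $\kappa$ be its largest eigenvalue and set
\[
Q=\zeta^TP\zeta+4\kappa^2(1+p_y^2)\,\xi^TP\xi .
\]
Then $|z|\le k_0\sqrt Q$, with $k_0$ depending only on $P$. The coefficient of $1/\delta$ in $\dot Q$ is at most
\[
-|\zeta|^2+2\kappa|p_y||\xi||\zeta|-4\kappa^2(1+p_y^2)|\xi|^2
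\le-\tfrac12|\zeta|^2-2\kappa^2(1+p_y^2)|\xi|^2\le-\frac{Q}{2\kappa}.
\]
The other terms come from $\dot u$ and $\dot p_y$, and total at most $C_1(1+Q)$ with $C_1=C_1(C,P)$. For $\delta\le1/(4\kappa C_1)$ we get $\dot Q\le-Q/(4\kappa\delta)+C_1$, whence
\[
Q(t)\le Q(0)e^{-t/(4\kappa\delta)}+4\kappa C_1\delta .
\]
For $\delta\le1$ we have $k_0\sqrt{Q(0)}\le a_0/\delta$, and $k_0\sqrt{Q(0)}\le a_0$ in the matched case, with $a_0=a_0(R,P)$. Taking square roots gives \eqref{z} with $\lambda=1/(8\kappa)$.
\end{proof}

\subsection{Controller and tracking convergence analysis}

The control and weight updating laws of \cite{DSYZ} are
\begin{align}
u_c&=\mtx{v_r\cos\tilde\theta+K_x\tilde x\\ \omega_r+K_yv_r\tilde y+K_\theta\sin\tilde\theta},
\qquad \tilde u=\mtx{\tilde v\\ \tilde\omega}=u_c-u,
\qquad g=\mtx{\tilde x\\ K_y^{-1}\sin\tilde\theta},\label{uc}\\
\bar\tau&=\bar M\dot u_c+\hat W^TS(u)+K_u(u_c-\hat u)+g,\label{tau}\\
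\dot{\hat W}_i&=\Gamma S(u_i)\tilde u_i^T-\gamma\hat W_i-\beta\sum_ja_{ij}(\hat W_i-\hat W_j),
\qquad \hat W_i(0)=0.\label{W}
\end{align}
As in \cite{DSYZ}, some terms use $u$ itself. Remark~\ref{output} treats the version that uses only $\hat u$. Differentiating the tracking errors gives
\begin{equation}\label{kin}
\dot{\tilde x}=\omega\tilde y-K_x\tilde x+\tilde v,\qquad
\dot{\tilde y}=-\omega\tilde x+v_r\sin\tilde\theta,\qquad
\dot{\tilde\theta}=-K_yv_r\tilde y-K_\theta\sin\tilde\theta+\tilde\omega .
\end{equation}
Define the size of the error and the tracking energy by
\[
e_i=\max\{|\tilde x_i|,|\tilde y_i|,\dist(\tilde\theta_i,\pi\Z)\},\qquad
E=\sum_i\Big[\frac{\tilde x_i^2+\tilde y_i^2}{2}+\frac{1-\cos\tilde\theta_i}{K_y}+\frac{\tilde u_i^T\bar M\tilde u_i}{2}\Big].
\]

\begin{theorem}\label{main}
Consider the closed loop \eqref{model}, \eqref{obs}, \eqref{uc}--\eqref{W} under Assumptions \ref{A1} and \ref{A2}. Let the gains $K_x,K_y,K_\theta,K_u,\Gamma,\gamma,\beta,l_1,l_2$ be any positive numbers, and let $R,\varepsilon>0$ and $0\le E_0<2/K_y$. There are $b,\eta>0$, independent of $\Gamma$ and $\beta$, such that the following holds for every network satisfying \eqref{N}, and hence for every sufficiently fine lattice network.

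If $\delta$ is sufficiently small, every maximal solution whose initial vehicle and observer states have norm at most $R$ exists for all $t\ge0$, has bounded velocities and weights, and satisfies
\[
\limsup_{t\to\infty}e_i(t)\le\varepsilon\qquad(i=1,\dots,n).
\]
If also the observers are matched and $E(0)\le E_0$, then $\limsup_{t\to\infty}\dist(\tilde\theta_i,2\pi\Z)\le\varepsilon$ for all $i$.
\end{theorem}

\begin{proof}
We choose $b$ in Step 2 and $\eta\le1$ in Step 4, both independently of the network and of $\Gamma,\beta,\delta$. The parameter $\delta$ is chosen last.

\medskip\noindent\emph{Step 1: the energy inequality.}
This computation follows \cite{DSYZ}, but retains $z$. With $\tilde W=W^*-\hat W$ and $\Delta=H(u)-W^{*T}S(u)$, equations \eqref{model} and \eqref{tau} give
\[
\bar M\dot{\tilde u}=\tilde W^TS(u)+\Delta-K_u(\tilde u+z)-g .
\]
Set
\[
V=E+\sum_i\frac{|\tilde W_i|^2}{2\Gamma},\qquad
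D=\sum_i\Big[K_x\tilde x_i^2+\frac{K_\theta}{K_y}\sin^2\tilde\theta_i+K_u|\tilde u_i|^2+\gamma\frac{|\tilde W_i|^2}{2\Gamma}\Big].
\]
By \eqref{kin}, the pose terms of one vehicle in $E$ have derivative $-K_x\tilde x^2-(K_\theta/K_y)\sin^2\tilde\theta+\tilde u^Tg$. Thus the terms containing $g$ cancel in $\dot V$, and by \eqref{W} so do the terms $\tilde u^T\tilde W^TS(u)$. The consensus term is nonpositive by \eqref{graph}, and $2\langle\tilde W,\hat W\rangle\le|W^*|^2-|\tilde W|^2$. Whenever all $|u_i|\le b$, we therefore get from \eqref{N}
\begin{equation}\label{energy}
\dot V\le-D+\sum_i\Big[\tilde u_i^T(\Delta_i-K_uz_i)+\frac{\gamma|W^*|^2}{2\Gamma}\Big]
\le-D+k\sqrt{1+V}\,\Big(\eta+\max_i|z_i|\Big),
\end{equation}
where $k$ depends only on $n,\bar M,K_u,\gamma$.

\medskip\noindent\emph{Step 2: the observer transient.}
Since $V(0)\le E(0)+n\eta/2$, there is a bound $V(0)\le V_0$ independent of the network and of $\Gamma$. With $a_0,\lambda$ from Lemma~\ref{hgo}, put
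\[
c=1+\Big(\sqrt{1+V_0}+k+\frac{ka_0}{2\lambda}\Big)^2 .
\]
Using $u=u_c-\tilde u$, choose $b$ so that $E\le c$ implies $|u_i|\le b$ for all $i$.

Let $[0,t^*)$ be the maximal interval on which the solution exists and $V<c$. On it the positions, $u$, $\dot u_c$ and $\hat W$ are bounded independently of $\delta$. The observer is linear in its state, so there is no finite escape: either $t^*=\infty$ or $V(t^*)=c$. By \eqref{model} and \eqref{tau}, the hypothesis of Lemma~\ref{hgo} holds with some $C$ independent of $\delta$ and of the solution. Take $\delta$ so small that \eqref{z} holds and $a_0\delta^{-1}e^{-\lambda/\delta}\le\eta$.

Dividing \eqref{energy} by $2\sqrt{1+V}$ and integrating gives
\begin{equation}\label{early}
\sqrt{1+V(t)}\le\sqrt{1+V(0)}+k\eta+\frac{ka_0}{2\lambda}\qquad(t\le1,\ t<t^*).
\end{equation}
Hence $t^*>1$ and $V(1)\le c-2$. Afterwards $|z_i|\le2\eta$, so
\begin{equation}\label{late}
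\dot V\le-D+\rho\quad\text{on }[1,t^*),\qquad \rho:=3k\eta\sqrt{1+c}.
\end{equation}

\medskip\noindent\emph{Step 3: intervals with little dissipation.}
Let $\Lambda=(2/K_y)\Z$. We claim that for each $\alpha>0$ there is $d(\alpha)>0$, independent of the solution, the network and $\Gamma,\beta,\eta,\delta$, with the following property. If $I\subset[0,t^*)$ is a closed interval of length $T$ and $\int_ID\le d(\alpha)$, then
\begin{enumerate}[label=(\alph*),nosep]
\item $e_i\le\alpha$ throughout $I$, for all $i$;
\item $\dist(V,\Lambda)\le\alpha$ at some time in $I$.
\end{enumerate}

If (a) failed, there would be a sequence of such intervals, possibly from different closed loops, with $\int_ID\to0$ and $\max_Ie_i>\alpha$ for one fixed $i$. Translate them to $[0,T]$ and reduce $\tilde\theta(0)$ modulo $2\pi$. By $V<c$, \eqref{kin} and Assumption~\ref{A2}, the functions $\tilde x,\tilde y,\tilde\theta,u_r$ are uniformly bounded and uniformly Lipschitz. Along a subsequence they converge uniformly, and so does $u_c$, while $\tilde u\to0$ in $L^2$. Passing to the limit in the integrated form of \eqref{kin}, we obtain a solution with $u=u_c$ and $\tilde x=\sin\tilde\theta=0$.

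For this solution $\tilde\theta$ is constant, and by the second equation so is $\tilde y$. The third equation gives $v_r\tilde y=0$, hence $\omega=\omega_r$, and the first then gives $\omega_r\tilde y=0$. The limit $u_r$ is not identically zero, by \eqref{move}, so $\tilde y=0$. Thus $e_i\to0$ uniformly, a contradiction.

For (b), take a time at which $D\le T^{-1}\int_ID$. As $\int_ID\to0$, part (a) and the definition of $D$ force every term of $V$ at that time to zero, uniformly, except the terms $(1-\cos\tilde\theta_i)/K_y$. Each of these approaches $\{0,2/K_y\}$.

\medskip\noindent\emph{Step 4: $V$ cannot climb.}
Fix $0<r\le\min\{1,\,1/K_y,\,d(\varepsilon)/3\}$, and then $\eta\le1$ with $\rho T\le\min\{r/8,\,d(r/8)\}$. We claim that
\begin{equation}\label{mono}
V(t)\le V(s)+r\qquad(1\le s\le t<t^*).
\end{equation}
Suppose this fails for some $s$ and $t$. The points of $\Lambda$ are at least $2r$ apart, so one of the levels $V(s)+r/4$ and $V(s)+r$ is farther than $r/4$ from $\Lambda$. Call it $\ell$, and let $t_1$ be the first time after $s$ at which $V=\ell$. Since $\dot V\le\rho$ and $\rho T\le r/8$, we have $t_1-T>s$ and
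\[
\ell-r/8\le V\le\ell\quad\text{on } I=[t_1-T,t_1].
\]
By \eqref{late}, $\int_ID\le V(t_1-T)-\ell+\rho T\le d(r/8)$. Now (b) gives $\dist(\ell,\Lambda)\le r/4$, a contradiction.

\medskip\noindent\emph{Step 5: convergence.}
By \eqref{mono}, $V\le V(1)+r\le c-1$ on $[1,t^*)$. Hence $t^*=\infty$, and the velocities and weights are bounded. Let $V_*=\inf_{t\ge1}V(t)$ and choose $s\ge1$ with $V(s)\le V_*+r$. Then $V_*\le V\le V_*+2r$ on $[s,\infty)$, so \eqref{late} gives
\[
\int_t^{t+T}D\le2r+\rho T\le d(\varepsilon)\qquad(t\ge s).
\]
By (a), $e_i(t)\le\varepsilon$ for all $t\ge s$.

For the last assertion, fix $E_1\in(E_0,2/K_y)$. The bound $V\le E_1$ keeps each $\tilde\theta_i$ at a fixed positive distance from the odd multiples of $\pi$, and we may assume from the outset that $\varepsilon$ is smaller than this distance. For matched observers, \eqref{early} holds with $a_0\delta$ in place of $a_0$, and $V(0)\le E_0+n\eta/2$. If $r$, $\eta$ and $\delta$ are taken small enough, then $V\le V(1)+r\le E_1$ on $[1,\infty)$. The multiple of $\pi$ within $\varepsilon$ of $\tilde\theta_i$ is therefore even.
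\end{proof}

\begin{remark}
The matrix $W^*$ occurs only in the analysis and need not give the best approximation. Since $b$ and $\eta$ do not depend on $\Gamma$, condition \eqref{N} can be met in two ways: by refining the lattice for a given $\Gamma$, or by increasing $\Gamma$ for any network with approximation error at most $\eta$. Every leakage $\gamma>0$ is allowed, but $\eta$ depends on it. We do not claim that lowering $\gamma$ alone, with the network fixed, reduces the ultimate error.
\end{remark}

\begin{remark}\label{output}
For matched observers, Theorem~\ref{main} remains true when $u$ is replaced by $\hat u$ throughout \eqref{tau} and \eqref{W}, including in the formula for $\dot u_c$. Indeed, $\dot u_c$ is affine in $u$, and $S$ is bounded and globally Lipschitz. While $V<c$, the replacement thus changes $\bar\tau_i$ and $\dot{\hat W}_i$ by at most $C'|z_i|$, and $\dot V$ by at most $C'\max_i|z_i|$, with $C'$ independent of $\delta$. Lemma~\ref{hgo} still applies, with any tolerance. It shows that, up to time $t^*$, both $\int_0^1|z_i|$ and $\sup_{t\ge1}|z_i|$ tend to zero with $\delta$. For small $\delta$ we recover \eqref{early}, without its last term, and \eqref{late}. Steps 3--5 are unchanged.
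\end{remark}

\section{Examples}

The examples show that reversed headings must be allowed and constant references excluded. They work for all gains, networks and $\delta$. They use only that $H(0)=0$ and that the second component of $H(v,0)$ vanishes, which is true for the model simulated in \cite{DSYZ}. All vehicles have the same reference and start at rest in the same pose, with matched observers and $\hat u(0)=0$.

\begin{example}[Reversed heading]\label{ex1}
Take $q_r(t)=(\sin t,0,0)$, which satisfies Assumption~\ref{A2}, and $q(0)=(0,0,\pi)$. Consider the states in which every vehicle has $y=0$, $\theta=\hat\theta=\pi$, $\omega=\hat\omega=0$, and a zero second column in $\hat W$. There $\tilde y=\sin\tilde\theta=0$, so the second components of $u_c$, $\dot u_c$, $\tilde u$, $g$, $\bar\tau$ and $H(u)$ all vanish. The closed loop therefore has a solution that stays in this set, and along it $\tilde\theta\equiv-\pi$. Thus \cite[Theorem~1]{DSYZ}, read literally, is false for the heading error.
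\end{example}

\begin{example}[Constant reference]\label{ex2}
Take $q_r\equiv0$ and $q(0)=(0,1,0)$. Then $u_c=g=\bar\tau=0$, and the closed loop is at an equilibrium with $\tilde y=-1$.
\end{example}

\section{Conclusion}

Under Assumptions \ref{A1} and \ref{A2}, with enough neurons and a fast enough observer, the controller of \cite{DSYZ} achieves any prescribed ultimate accuracy in position, and in heading modulo $\pi$, from any given bounded set of initial states. After the observer transient, the proof needs only the inequality $\dot V\le-D+\rho$ and the fact that intervals of small dissipation occur near the discrete levels $(2/K_y)\Z$. Together they make $V$ almost nonincreasing, which yields boundedness and convergence at once.

\begin{thebibliography}{99}

\bibitem{DSYZ} X. Dong, P. Stegagno, C. Yuan and W. Zeng, Cooperative adaptive learning control for a group of nonholonomic UGVs by output feedback, arXiv:2002.10059, 2020.

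\bibitem{D18} X. Dong et al., Cooperative deterministic learning-based trajectory tracking for a group of unicycle-type vehicles, \emph{ASME Dynamic Systems and Control Conference}, 2018.

\bibitem{Kan} Y. Kanayama, Y. Kimura, F. Miyazaki and T. Noguchi, A stable tracking control method for an autonomous mobile robot, \emph{IEEE International Conference on Robotics and Automation}, 1990, 384--389.

\bibitem{FL} R. Fierro and F. L. Lewis, Control of a nonholonomic mobile robot using neural networks, \emph{IEEE Trans. Neural Networks} 9 (1998), 589--600.

\bibitem{IK} P. A. Ioannou and P. V. Kokotovi\'c, Instability analysis and improvement of robustness of adaptive control, \emph{Automatica} 20 (1984), 583--594.

\bibitem{HC} L. Hsu and R. R. Costa, Bursting phenomena in continuous-time adaptive systems with a $\sigma$-modification, \emph{IEEE Trans. Automatic Control} 32 (1987), 84--86.

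\bibitem{Tsa} K. S. Tsakalis, Bursting scenaria in adaptive algorithms: performance limitations and some remedies, \emph{Kybernetika} 33 (1997), 17--40.

\bibitem{SK} S. Seshagiri and H. K. Khalil, Output feedback control of nonlinear systems using RBF neural networks, \emph{IEEE Trans. Neural Networks} 11 (2000), 69--79.

\bibitem{MLP} M. Maghenem, A. Lor\'ia and E. Panteley, Lyapunov-based formation-tracking control of nonholonomic systems under persistency of excitation, 2016, HAL hal-01357287.

\bibitem{Art} Z. Artstein, Uniform asymptotic stability via the limiting equations, \emph{J. Differential Equations} 27 (1978), 172--189.

\bibitem{Ben} M. Bena\"im, Dynamics of stochastic approximation algorithms, \emph{S\'eminaire de Probabilit\'es XXXIII}, Lecture Notes in Mathematics 1709, Springer, 1999, 1--68.

\bibitem{CB} C. Calcaterra and A. Boldt, Approximating with Gaussians, arXiv:0805.3795, 2008.

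\bibitem{WH} C. Wang and D. J. Hill, \emph{Deterministic Learning Theory for Identification, Recognition, and Control}, CRC Press, 2009.

\end{thebibliography}

\end{document}
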